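# Guarded ASP(Q) programs with weak constraints: A complexity dichotomy for bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASP$^w$(Q) adds to Answer Set Programming quantifiers that range over optimal answer sets. We determine which optimizing subprograms can be placed under these quantifiers without losing tractability on databases of bounded treewidth or pathwidth. The setting is data complexity, for programs with guarded rule heads and fixed weights. For each of the two widths, every subprogram $P$ falls on one side of a dichotomy. If the optimum of $P$ obeys an exchange law, then every program that optimizes only through copies of $P$ can be evaluated in linear time. Otherwise, such programs define complete problems for every level of the Polynomial Hierarchy. For pathwidth, the $n$-th level is reached with $n+2$ quantifiers, which matches the upper bound for all guarded programs. For treewidth, it is reached with $n+3$. If $P$ has connected rules and violates the law for pathwidth, then two quantifiers already give a problem that is W[$t$]-hard for every $t$. The proofs rest on a counterexample-guided procedure that either compiles the weak constraints into a finite automaton or builds instances on which optimality compares two numbers.

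## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a combinatorial problem as the answer sets of a logic program (Gelfond and Lifschitz 1991). ASP with Quantifiers, or ASP(Q), nests such programs and thereby covers the Polynomial Hierarchy (PH) (Amendola et al. 2019). In its extension ASP$^w$(Q), subprograms may contain weak constraints, so that quantifiers range over optimal solutions (Mazzotta et al. 2024). Cuteri et al. (2026) proved that with two quantifiers, coherence remains at the second level of the PH in the presence of weak constraints. They also gave a solver based on Counterexample-Guided Abstraction Refinement (CEGAR).

Such worst-case bounds do not tell a modeler what a particular optimization criterion will cost on structured data. On databases of bounded treewidth, nested quantifiers alone are tractable (Courcelle 1990), and so is optimization alone (Arnborg et al. 1991). Gima (2026) recently studied their combination in monadic second-order logic (MSO). He showed that it is tractable if the optimization problem does not depend on the surrounding quantifiers, and he constructed hard formulas in which it does. In ASP$^w$(Q) this dependence is the normal case, since each subprogram receives its input from the preceding ones. The question is therefore which optimization problems are safe to quantify over.

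This paper answers the question for all subprograms with guarded rule heads and fixed weights. We call such a subprogram *tame* if its optimum obeys an exchange law across small separators, and *wild* otherwise. There is one version of this notion for treewidth and one for pathwidth. Tame subprograms can be nested to any depth, and evaluation remains linear on bounded width. Every wild subprogram yields complete problems for all levels of the PH, under polynomial-time many-one reductions. For example, minimum dominating set is tame, and a single hard constraint requiring independence makes it wild.

The number of quantifiers can also be controlled. If a subprogram is wild for pathwidth, then $n+2$ quantifiers give a $\Sigma_n^P$-complete problem, and no guarded program does so with fewer unless the PH collapses. If its rules are also connected, then the two-quantifier fragment of Cuteri et al. is already W[$t$]-hard for every $t$, parameterized by pathwidth. For treewidth, $n+3$ quantifiers suffice. For $n=1$, some subprograms need the extra quantifier unless NP has quasi-polynomial algorithms.

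The difficulty is that wildness only says that a certain finite coloring does not exist, whereas a reduction needs small gadgets of every size and an algorithm to find them. We obtain these from a CEGAR loop whose abstractions are finite automata. If the loop stops, it has eliminated the weak constraints at the given width. Otherwise, it yields partial answer sets $A_i$ and $B_j$ whose combination is optimal exactly when $i<j$.

Finally, we apply the dichotomy to soft constraint languages over finite domains, where it becomes a decidable criterion.

## 2 Background

This section fixes the language and recalls how databases of bounded width are read by automata. We write $[m]=\{1,\dots,m\}$.

### 2.1 Answer Set Programming

**Syntax.** We use safe normal rules and hard constraints without constants. Bodies may contain default negation $\sim$ and the comparison $\neq$. A choice rule $\{h\}\leftarrow B$ abbreviates $h\leftarrow B,{\sim}h'$ and $h'\leftarrow B,{\sim}h$, where $h'$ is $h$ with a fresh predicate.

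A rule is *guarded* if its head has no variables or one positive body atom contains all of them. This condition is also known as frontier-guardedness (Baget et al. 2011). Bodies are unrestricted, so all hard constraints and all rules with unary heads are guarded.

Weak constraints have the form $\leftarrow^\omega p(\vec X)\,[w@l,p,\vec X]$ with integers $w$ and $l$, so each true $p$-atom costs $w$ at level $l$. Any weak constraint with a fixed weight and level, whose tuple variables occur in one positive body atom, takes this form once its violation tuples are derived by a rule.

A *module* is a finite set of guarded rules and weak constraints. It is *plain* if it has no weak constraints. We write $\tau$ for its predicates and $\sigma$ for its *input* predicates, which are those occurring in no head. A module is *connected* if it has no nullary predicates and, in each rule, the positive body atoms are connected through shared variables.

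**Semantics.** A *database* is a finite set of ground atoms. For a module $P$ with $\ell$ levels, $\mathit{cost}(M)\in\mathbb Z^\ell$ is the sum of the costs of the atoms of $M$. Costs are compared lexicographically. For a $\sigma$-database $D$, let $\mathit{opt}(D)$ be the least cost of an answer set of $P\cup D$, or $\infty$ if there is none. The answer sets attaining it form $\mathit{OptAS}(P\cup D)$.

A $\tau$-database $M$ is *stable* if it is an answer set of $P\cup M|_\sigma$, and *optimal* if it is an optimal one. By guardedness, the arguments of each non-nullary atom of a stable $M$ occur together in an atom of $M|_\sigma$. If $P$ is connected, then a union of databases with disjoint constants is optimal iff each of them is optimal. Indeed, every ground rule with a true positive body involves only one of them, and costs add up.

### 2.2 ASP with Quantifiers

A *guarded ASP$^w$(Q) program* has the form
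$$\Pi=\Box_1P_1\cdots\Box_nP_n:C,$$
where $\Box_i\in\{\exists^{st},\forall^{st}\}$, each $P_i$ is a module, and $C$ is a stratified plain module. As usual, a predicate in a head of a subprogram does not occur in earlier subprograms.

The input is a database $M_0=D$ over the predicates that occur in no head. The quantifier $\Box_i$ ranges over $M_i\in\mathit{OptAS}(P_i\cup M_{i-1})$, and the final condition is that $C\cup M_n$ has an answer set. If the resulting statement holds, then $\Pi$ is *coherent on* $D$. In the *coherence problem* of $\Pi$, the program is fixed and $D$ varies. We write $\tau_i$ for the signature of $M_i$, and regard all of $\tau_{i-1}$ as input to $P_i$.

Following Cuteri et al. (2026), $\neg C$ is obtained by giving every hard constraint of $C$ a fresh head $v$ and adding $\leftarrow{\sim}v$. Exchanging all quantifiers and replacing $C$ by $\neg C$ complements the coherence problem.

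**Definition 1 (Client).** A *client* of a module $P$ is a guarded ASP$^w$(Q) program in which each $P_i$ is either plain or a union of renamed copies of $P$ with pairwise disjoint predicates.

### 2.3 Width, terms and automata

The treewidth and pathwidth of a database are those of the graph in which two constants are adjacent if they occur in a common atom. Fix $k$, and call the constants $1,\dots,k$ *ports*. *Terms* are built from the following finitely many symbols, where $F$ ranges over databases whose constants are ports:

- a leaf $F$, which denotes $F$;
- $\mathit{add}_F(\cdot)$, which adds the atoms of $F$;
- $\mathit{fg}_i(\cdot)$, which replaces port $i$ by a new constant, named after this node of the term;
- $\cdot\oplus\cdot$, which takes the union of two databases that share only ports.

The value $\mathit{val}(t)$ of a term, taken up to renaming of non-ports, is a *piece*. A *context* $e$ is a term with one hole, and $e[t]$ is the result of filling the hole with $t$.

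We treat two *settings* at once. In the treewidth setting all terms are allowed. In the pathwidth setting, terms, contexts and pieces are formed without the symbol $\oplus$, although we still consider the database $A\oplus B$ for two pieces $A$ and $B$. The word *width* refers to the setting at hand.

We use two classical facts. First, a database $D$ has width less than $k$ iff it is isomorphic to a piece, and a term for it can be found in time $f(k)\cdot|D|$ for a computable $f$ (Bodlaender 1996; Bodlaender and Kloks 1996). Second, consider a property definable in MSO with quantification over sets of constants and sets of atoms. The terms whose values have this property form a regular language, and an automaton for it is computable (Courcelle 1990). All our automata are deterministic and run bottom-up.

Fix a module $P$. Let $L_{as}$ and $L_{opt}$ be the sets of $\tau$-terms whose values are stable and optimal, respectively. Let $\pi$ erase all non-input atoms from the symbols of a term or context. We say that $t$ is *over* $\pi(t)$. For a piece $X$, let $\partial X$ be the set of its atoms all of whose arguments are ports. Then
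$$\mathit{cost}(X\oplus Y)=\mathit{cost}(X)+\mathit{cost}(Y)-\mathit{cost}(\partial X\cap\partial Y).\tag{1}$$

**Lemma 1.** *The following hold in both settings.*

*(a) From a context $e$ one can compute in polynomial time a term for a piece $B_e$ such that $\mathit{val}(e[t])\cong\mathit{val}(t)\oplus B_e$ for all $t$. Every piece arises in this way.*

*(b) For a $\sigma$-term $u$, the answer sets of $P\cup\mathit{val}(u)$ are exactly the values of the terms in $L_{as}$ over $u$.*

*(c) One can compute an automaton $\mathcal A$ for $L_{as}$ with transition weights in $\mathbb Z^\ell$, such that the run on any term $t$ has total weight $\mathit{cost}(t):=\mathit{cost}(\mathit{val}(t))$.*

*Proof.* (a) Let $o$ be $\mathit{add}_F$, $\mathit{fg}_i$, or the sum with a fixed piece. Then $o(A)\oplus B\cong A\oplus o(B)$. So $B_e$ is obtained by applying to $\emptyset$ the operations met on the way from the root of $e$ to its hole. Conversely, in the treewidth setting a piece is represented by its sum with the hole. In the pathwidth setting we reverse its term and turn the leaf $F$ into $\mathit{add}_F$.

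(b) The arguments of a derived atom occur together in an input atom. Insert the derived atom into a symbol of $u$ that introduces this input atom. Nullary atoms can go into any leaf. The converse holds by the definition of $L_{as}$.

(c) Stability is MSO-definable: $M$ satisfies the rules, and no proper subset of $M$ containing $M|_\sigma$ satisfies the reduct. Extend the resulting automaton so that it records $\partial\,\mathit{val}(t)$. By (1), the change in cost at a node then depends only on the transition taken there. ∎

We write $Q$ for the state set of $\mathcal A$. Dynamic programming finds in polynomial time a cheapest term over a given $u$ that reaches a given state. In particular, membership in $L_{opt}$ is decidable in polynomial time.

## 3 Complexity Results for Bounded Width

In this section, we define the dividing line and prove the upper and lower bounds. The construction of the gadgets is deferred to Section 4.

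### 3.1 Tame and wild modules

**Definition 2 (Exchange law).** A module obeys the *exchange law at $k$* if the $\sigma$-pieces can be colored with finitely many colors so that
$$\mathit{opt}(A\oplus B)+\mathit{opt}(A'\oplus B')=\mathit{opt}(A\oplus B')+\mathit{opt}(A'\oplus B)\tag{2}$$
whenever $A,A'$ have the same color, $B,B'$ have the same color, and the four values are finite. The module is *tame* for the width of the setting if it obeys the law at every $k$. Otherwise it is *wild*.

Intuitively, once a bounded amount of information about both sides of a separator is known, the two sides contribute to the optimum independently. A module that is tame for treewidth is also tame for pathwidth.

**Observation 1.** Suppose that $\ell=1$ and that, for some $k$, there are pieces with $\mathit{opt}(A_i\oplus B_j)=a_i+b_j+g(i,j)$ for all $i,j\ge1$. If $g(j,j)\to\infty$ and $g$ is bounded whenever one argument is fixed, then the module is wild. Indeed, under any finite coloring, infinitely many pairs $(A_i,B_i)$ receive the same pair of colors. Fixing one of them and letting another grow contradicts (2).

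**Example 1.** The following connected module computes minimum dominating sets:
$$\begin{array}{lll}
\mathit{adj}(X,Y)\leftarrow \mathit{edge}(X,Y) & \mathit{adj}(Y,X)\leftarrow \mathit{edge}(X,Y) & \{\mathit{in}(X)\}\leftarrow \mathit{adj}(X,Y)\\
\mathit{dom}(X)\leftarrow \mathit{in}(X) & \mathit{dom}(X)\leftarrow \mathit{adj}(X,Y),\mathit{in}(Y) & \leftarrow \mathit{adj}(X,Y),{\sim}\mathit{dom}(X)\\
\leftarrow^\omega \mathit{in}(X)\,[1@1,\mathit{in},X]
\end{array}$$
For a piece $A$, consider the sets that dominate its non-ports. For each pattern of selected and dominated ports, tabulate the least number of selected non-ports. The least entry $a(A)$ is attained with all ports selected, so an optimum never uses an entry above $a(A)+k$. Color $A$ by the ports it contains and by the remaining entries minus $a(A)$. Then $\mathit{opt}(A\oplus B)-a(A)-a(B)$ depends only on the colors, and the module is tame for treewidth.

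Now add the constraint $\leftarrow \mathit{adj}(X,Y),\mathit{in}(X),\mathit{in}(Y)$. Let $A_i$ consist of an edge between ports 1 and 2 and of $i$ leaves at port 1. Let $B_j$ consist of $j$ leaves at port 2. Then $\mathit{opt}(A_i\oplus B_j)=\min(i,j)+1$, so the new module is wild for pathwidth.

**Proposition 1.** *In both settings, the exchange law holds at $k$ iff $L_{opt}$ is regular.*

*Proof.* Consider two symmetric Boolean matrices indexed by $\tau$-pieces. They record whether $X\oplus Y$ is stable and whether it is optimal. By Lemma 1(a,c) and the Myhill–Nerode theorem, the first has finitely many distinct rows, and the second has finitely many iff $L_{opt}$ is regular.

($\Rightarrow$) Group the pieces $X$ by their stability row, by $\partial X$, and by the color of $X|_\sigma$. Fix two groups. Either none of their sums is stable or all are. In the latter case put
$$r(X,Y)=\mathit{cost}(X\oplus Y)-\mathit{opt}(X|_\sigma\oplus Y|_\sigma)\ge0.$$
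Equations (1) and (2) give $r(X,Y)+r(X',Y')=r(X,Y')+r(X',Y)$. If both terms on the left vanish, then so do both on the right. Hence the optimal pairs from the two groups form a Cartesian product. A finite union of such products has finitely many distinct rows.

($\Leftarrow$) Let the *type* of $X$ be its optimality row together with $\partial X$. Color $A$ by the set of types of the pieces $X$ with $X|_\sigma=A$. Take $A,A',B,B'$ as in Definition 2. As in Lemma 1(b), an optimal answer set on $A\oplus B$ splits as $X\oplus Y$ with input parts $A$ and $B$. Choose $X'$ and $Y'$ of the same types with input parts $A'$ and $B'$. All four sums are optimal, so (1) gives (2). ∎

### 3.2 Membership

**Theorem 1 (Membership).**

*(i) If $P$ is tame for treewidth (resp. pathwidth), then coherence of a client $\Pi$ of $P$ on a database $D$ of treewidth (resp. pathwidth) $w$ is decidable in time $f(\Pi,w)\cdot|D|$, for a computable $f$.*

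*(ii) On databases of bounded treewidth, the coherence problem of any guarded program with at most two quantifiers is in P. With $n+2$ quantifiers, it is in $\Sigma_n^P$ if $\Box_1=\exists^{st}$, and in $\Pi_n^P$ otherwise.*

*Proof.* Let $\Pi$ have $r$ quantifiers, and let $k$ exceed the width of $D$ by one.

(i) Let $O_i$ be the language $L_{opt}$ of $P_i$, taken over $\tau_i$. If $P_i$ is plain, then $O_i$ is regular by Lemma 1(c). Otherwise, a term is in $O_i$ iff its restriction to each copy of $P$ is optimal. Restriction is a relabeling of symbols, so $O_i$ is regular by Proposition 1. An automaton for it is computable by Lemma 5 below.

Let $L_i$ contain the $\tau_i$-terms on whose value $\Box_{i+1}P_{i+1}\cdots\Box_rP_r:C$ is coherent. By Lemma 1(b), $L_r$ is the projection of the language $L_{as}$ of $C$. Likewise, $L_{i-1}$ is $\pi(O_i\cap L_i)$ if $\Box_i=\exists^{st}$, and the complement of $\pi(O_i\setminus L_i)$ otherwise. Thus $L_0$ is effectively regular, and we run its automaton on a term for $D$.

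(ii) We assign a table $T_i(t)$ to each $\tau_i$-term $t$. Let $T_r(t)$ be the state reached by an automaton for $L_r$. The table $T_{i-1}(u)$ maps a pair $(q,T)$ to the least cost of a term $t$ over $u$ that reaches $q$ in the automaton $\mathcal A$ of $P_i$ and has $T_i(t)=T$. Pairs without such a term are omitted.

By downward induction on $i$, the table of a term is computable from its top symbol and the tables of its arguments. The table also determines membership in $L_i$: one applies the next quantifier to the cheapest entries among those with accepting $q$.

On terms of size at most $N$, costs take $N^{O(1)}$ values. The table $T_{r-1}$ has boundedly many entries and so takes $N^{O(1)}$ values. Hence $T_{r-2}$ has $N^{O(1)}$ entries, and the last two quantifiers are evaluated in polynomial time. The preceding quantifiers range over databases of linear size and bounded treewidth, whose optimality can be checked in polynomial time. ∎

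### 3.3 Hardness

All our lower bounds use one gadget.

**Definition 3 (Ladder).** A *ladder of length $m$* consists of $\tau$-pieces $A_1,\dots,A_m$ and $B_1,\dots,B_m$ such that every $A_i\oplus B_j$ is stable, and $A_i\oplus B_j$ is optimal iff $i<j$.

**Theorem 2 (Ladders).** *Suppose that $P$ violates the exchange law at $k$. Then a ladder of any given length $m\ge2$ can be computed in time $m^{O(1)}$ in the pathwidth setting, and in time $2^{m^{O(1)}}$ in the treewidth setting. The constants depend only on $P$ and $k$.*

We prove Theorem 2 in Section 4. Here we first show how a client uses a ladder to test equality.

Let $P^{(r)}$ be a union of $r$ copies of $P$, and write $p^h$ for the predicate $p$ in copy $h$. Our databases contain special constants called *nodes*. A node $g$ *carries* a piece $X$ in copy $h$ if the database contains $\hat p^h(g,\vec b)$ for each atom $p(\vec b)$ of $X$. Carried pieces share the ports and have no other constants in common. The following rules, taken for all $h\in[r]$, load the pieces of the selected nodes into starred predicates and compare them with the answer sets of the copies:
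$$\mathit{Load}=\left\{\begin{array}{ll}
p_*^h(\vec X)\leftarrow\hat p^h(G,\vec X),\mathit{sel}(G)&p\in\tau\\
p^h(\vec X)\leftarrow p_*^h(\vec X)&p\in\sigma
\end{array}\right\}$$
$$\mathit{Diff}=\left\{\begin{array}{ll}
\mathit{diff}^h\leftarrow p^h(\vec X),{\sim}p_*^h(\vec X)&p\in\tau\\
\mathit{diff}^h\leftarrow p_*^h(\vec X),{\sim}p^h(\vec X)&p\in\tau\\
\leftarrow{\sim}\mathit{diff}^h
\end{array}\right\}$$
Let $r=2d$ and $a\in[m]^d$. A node *shows $a$ on the left* if, for each $h\in[d]$, it carries $A_{a_h}$ in copy $2h-1$ and $B_{a_h}$ in copy $2h$, and it carries nothing else. Showing $a$ *on the right* is defined with $A$ and $B$ exchanged.

**Lemma 2 (Equality test).** *Suppose that $\mathit{sel}$ holds for exactly two nodes, which show $a$ on the left and $b$ on the right, and that $\mathit{Load}$ has been applied. Then $\forall^{st}P^{(2d)}:\mathit{Diff}$ is coherent iff $a=b$. Equivalently, $\exists^{st}P^{(2d)}:\neg\mathit{Diff}$ is coherent iff $a\ne b$.*

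*Proof.* The starred atoms of copies $2h-1$ and $2h$ form $A_{a_h}\oplus B_{b_h}$ and $A_{b_h}\oplus B_{a_h}$. These databases are stable, so every copy has an optimal answer set. The copies choose their optimal answer sets independently. Hence some optimal answer set of $P^{(2d)}$ violates $\mathit{Diff}$ iff one of the starred databases is optimal. This happens iff $a_h\neq b_h$ for some $h$. ∎

**Theorem 3 (Completeness).** *Let $P$ be wild for pathwidth (resp. treewidth). There is a constant $w$ such that, for every $n\ge1$, some client of $P$ with $n+2$ (resp. $n+3$) alternating quantifiers has a $\Sigma_n^P$-complete coherence problem on databases of pathwidth (resp. treewidth) at most $w$. The same holds for $\Pi_n^P$. Only the last quantified subprogram contains weak constraints.*

*Proof.* Let the exchange law fail at $k$. Consider formulas $\Phi=Q_1X_1\cdots Q_nX_n\,\varphi$ with alternating quantifiers, $Q_n=\exists$, and $\varphi$ in CNF. Their truth is $\Sigma_n^P$-complete for odd $n$ and $\Pi_n^P$-complete for even $n$ (Wrathall 1976). We reduce from this problem, and obtain the other class by complementing the client. Let $\Phi$ have $N\ge2$ variables.

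*Common part.* The database has a node for each variable, each clause and each literal occurrence. All nodes are listed in $\mathit{node}$. The predicates $\mathit{var}_i$ and $\mathit{clause}$ mark the variables of $X_i$ and the clauses. The predicate $\mathit{lit}$ links each clause to its occurrences, and $\mathit{pos}$ and $\mathit{neg}$ give their signs. No atom links an occurrence to its variable.

For $i\le n$, the subprogram $P_i$ has the quantifier corresponding to $Q_i$ and contains $\{\mathit{true}_i(X)\}\leftarrow\mathit{var}_i(X)$. In addition, $P_n$ picks at least one occurrence from each clause:
$$\{\mathit{pick}(O)\}\leftarrow\mathit{lit}(K,O)\qquad \mathit{ok}(K)\leftarrow\mathit{lit}(K,O),\mathit{pick}(O)\qquad\leftarrow\mathit{clause}(K),{\sim}\mathit{ok}(K).$$
For a set $\Psi$ of conjunctions, let $\mathit{Choose}(f,g;\Psi)$ be the following plain module, where $\mathit{found}$ is fresh:
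$$\begin{array}{ll}
\{f(X)\}\leftarrow\mathit{node}(X)&\leftarrow f(X),f(Y),X\ne Y\\
\{g(X)\}\leftarrow\mathit{node}(X)&\leftarrow g(X),g(Y),X\ne Y\\
\mathit{found}\leftarrow f(Y),g(Z),\psi\quad(\psi\in\Psi)\qquad&\leftarrow{\sim}\mathit{found}
\end{array}$$
Its answer sets correspond to the pairs of nodes $(Y,Z)$ that satisfy some $\psi\in\Psi$.

The subprogram $P_{n+1}$ is universal and contains $\mathit{Choose}(o,v;\Psi)$, where $\Psi$ consists of
$$\mathit{pick}(Y),\mathit{neg}(Y),\mathit{true}_i(Z)\qquad\text{and}\qquad\mathit{pick}(Y),\mathit{pos}(Y),\mathit{var}_i(Z),{\sim}\mathit{true}_i(Z)$$
for $i\le n$. It ranges over all pairs of a picked occurrence and a variable whose value disagrees with the sign of that occurrence.

We shall make the rest of the client coherent iff the chosen occurrence does *not* belong to the chosen variable. Then the part starting at $P_{n+1}$ says that every picked literal is true, so the client is coherent iff $\Phi$ is true.

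*Pathwidth.* Compute a ladder of length $N$ and take $d=1$. The $j$-th variable shows $j$ on the right, and each of its occurrences shows $j$ on the left. Add $\mathit{sel}(X)\leftarrow o(X)$, $\mathit{sel}(X)\leftarrow v(X)$ and $\mathit{Load}$ to $P_{n+1}$. Finish the client with $\exists^{st}P^{(2)}:\neg\mathit{Diff}$. Lemma 2 gives the required behavior.

Each carried piece has a path decomposition with bags of size at most $k$. Add to these bags the ports, the carrying node and, for an occurrence, its clause. Concatenate the decompositions node by node, keeping the occurrences of each clause together. The resulting bags have size at most $2k+2$. Membership follows from Theorem 1(ii).

*Treewidth.* Here only short ladders can be computed in polynomial time, so we use them to address the bits of longer names. Choose $d$ such that a ladder of length $m$ is computable in time $2^{O(m^d)}$. Let $m\ge2$ be least with $2^{m^d}\ge N$. Then $m^d=O(\log N)$, and the ladder takes polynomial time.

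Give each variable a different *code* $[m]^d\to\{0,1\}$, and give each occurrence the code of its variable. For each variable or occurrence $y$ and each $a\in[m]^d$, create a node $z$ with the atom $\mathit{cell}(y,z)$. Add $\mathit{one}(z)$ if the code of $y$ has value 1 at $a$. The node $z$ shows $a$, on the left if $y$ is an occurrence and on the right otherwise.

The subprogram $P_{n+2}$ is existential. It contains $\mathit{Choose}(c_1,c_2;\Psi')$, where $\Psi'$ consists of
$$o(U),v(V),\mathit{cell}(U,Y),\mathit{cell}(V,Z),\mathit{one}(Y),{\sim}\mathit{one}(Z)$$
and its variant ending in ${\sim}\mathit{one}(Y),\mathit{one}(Z)$. It also contains $\mathit{sel}(X)\leftarrow c_1(X)$, $\mathit{sel}(X)\leftarrow c_2(X)$ and $\mathit{Load}$. Finish the client with $\forall^{st}P^{(2d)}:\mathit{Diff}$. By Lemma 2, the last two quantifiers say that the two codes differ at some address, as required.

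The nodes form a forest under $\mathit{lit}$ and $\mathit{cell}$. Take a tree decomposition of this forest, and attach to it a decomposition of each carried piece with the carrying node added to its bags. Then add the ports to all bags. Again, bags have size at most $2k+2$. For membership, the answer sets of $P_{n+1}$ and $P_{n+2}$ can be enumerated in polynomial time, and the last quantifier takes polynomial time by Theorem 1(ii). ∎

By Theorem 1(ii), two quantifiers take polynomial time at each fixed width. We now show that, for connected modules that are wild for pathwidth, the degree of the polynomial must grow with the width under standard assumptions.

**Theorem 4 (Hardness with two quantifiers).** *Let $P$ be connected and wild for pathwidth, and let $\Box\in\{\exists^{st},\forall^{st}\}$. There is a client $\exists^{st}P_1\,\Box P:C$ with $P_1$ plain whose coherence problem, parameterized by the pathwidth $w$ of $D$, is W[$t$]-hard for every $t$. Unless the Exponential Time Hypothesis (ETH) fails, it cannot be solved in time $f(w)\cdot|D|^{o(w)}$ for any computable $f$.*

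*Proof.* We reduce from binary constraint satisfaction over a domain $[m]$. The variables are ordered so that at most $c$ constraints cross each gap between consecutive variables, and $c$ is the parameter. Two known problems are special cases:

- Chained Multicolored Clique with $h$ colors has $c=O(h^2)$. It is W[$t$]-hard for every $t$ (Bodlaender et al. 2021).
- Grid Tiling on an $h\times h$ grid has $c=O(h)$. Under ETH it has no $f(h)\cdot N^{o(h)}$ algorithm (Cygan et al. 2015, Chapter 14).

It therefore suffices to construct in polynomial time an equivalent database of pathwidth $O(c)$.

Regard variables and constraints as *items*. The *options* of a variable are its values, and those of a constraint are its allowed pairs. A *wire* joins each constraint to each of its two variables. An option at either end of a wire assigns it a value in $[m]$. The instance is satisfiable iff one option per item can be selected so that the two ends of every wire agree.

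Let $\Box=\forall^{st}$, and compute a ladder of length $m+1$. Each wire has two *tests*, and each test has its own copy of the $k$ ports. A variable option that assigns $a$ to the wire carries $A_a$ on the ports of the first test and $B_a$ on those of the second. A constraint option that assigns $b$ carries $B_b$ on the first and $A_b$ on the second. There is now only one copy of $P$, so we drop the superscripts.

The database lists items, options and tests in the predicates $\mathit{item}$, $\mathit{option}$ and $\mathit{test}$. It contains $\mathit{part}(s,x)$ whenever $x$ is a constant of a piece placed on the ports of test $s$. The module $P_1$ consists of $\mathit{Load}$ and
$$\begin{array}{ll}
\{\mathit{sel}(O)\}\leftarrow\mathit{option}(I,O)\qquad&\mathit{ok}(I)\leftarrow\mathit{option}(I,O),\mathit{sel}(O)\\
\leftarrow\mathit{item}(I),{\sim}\mathit{ok}(I)&\leftarrow\mathit{option}(I,O),\mathit{option}(I,O'),\mathit{sel}(O),\mathit{sel}(O'),O\ne O'.
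\end{array}$$
The program $C$ consists of $\leftarrow\mathit{test}(S),{\sim}\mathit{diff}(S)$ and, for $p\in\tau$,
$$\mathit{diff}(S)\leftarrow\mathit{part}(S,X_1),p(\vec X),{\sim}p_*(\vec X)\qquad \mathit{diff}(S)\leftarrow\mathit{part}(S,X_1),p_*(\vec X),{\sim}p(\vec X),$$
where $X_1$ is the first variable of $\vec X$.

If the selected options assign $a$ and $b$ to a wire, then its tests hold the stable databases $A_a\oplus B_b$ and $A_b\oplus B_a$. Different tests have disjoint constants. Since $P$ is connected, an optimal answer set is chosen independently in each test. Hence all optimal answer sets satisfy $C$ iff no test holds an optimal database. This is the case iff $a=b$ on every wire.

For $\Box=\exists^{st}$, replace each $B_j$ by $B_{j+1}$, and replace the constraint of $C$ by $\leftarrow\mathit{diff}(S)$. The requirement is now that every test holds an optimal database. This means $a\le b$ and $b\le a$ on every wire.

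To bound the pathwidth, list the variables in order and place each constraint right after its later variable. At most $4c$ wires begin at, end at, or pass over any item. Keep the ports and test constants of these wires in the bags of that item, together with the item itself. Then go through its options and the path decompositions of their pieces, one at a time. Bags have size at most $8c(k+1)+k+2$. ∎

### 3.4 The dichotomy

Theorems 1, 3 and 4 combine as follows.

**Corollary 1 (Dichotomy).** *Assume $\mathrm P\ne\mathrm{NP}$. For every module $P$ and each of the two widths, the following are equivalent:*

1. *$P$ is tame.*
2. *Every client of $P$ is decidable in linear time on every class of bounded width.*
3. *Every client of $P$ with three quantifiers (for pathwidth) or four quantifiers (for treewidth) is decidable in polynomial time on every class of bounded width.*

*If $\mathrm{FPT}\neq\mathrm W[1]$ and $P$ is connected, then $P$ is tame for pathwidth iff all its clients with two quantifiers are fixed-parameter tractable in the pathwidth.*

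By Theorem 1(ii), the count $n+2$ in Theorem 3 cannot be lowered unless the PH collapses. The next result shows that, for $n=1$, the count $n+3$ cannot be lowered in general unless NP has quasi-polynomial algorithms.

**Proposition 2.** *Some module is wild for treewidth, although each of its clients with three quantifiers is decidable in time $2^{(\log|D|)^{O(1)}}$ on bounded treewidth.*

*Proof.* The input consists of arcs $e$ and a unary predicate $\mathit{root}$. Hard constraints require that there is at most one root, that it has no parent, and that no vertex has two parents. The remaining rules are
$$\begin{array}{ll}
\mathit{in}(X)\leftarrow\mathit{root}(X)&\{\mathit{in}(Y)\}\leftarrow e(X,Y),\mathit{in}(X)\\
\mathit{ok}(X)\leftarrow e(X,Y),\mathit{in}(Y)\qquad&\leftarrow\mathit{in}(X),e(X,Y),e(X,Z),Y\ne Z,{\sim}\mathit{ok}(X),
\end{array}$$
and each $\mathit{in}$-atom costs 1. An optimum is a shortest path from the root to a vertex with fewer than two children. Make the root a port, and let $A_i$ and $B_j$ attach to it complete binary trees with $i$ and $j$ levels. The optimum is $\min(i,j)+1$, so the module is wild by Observation 1.

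On an input with $N$ constants, every finite optimum is at most $\log_2(N+1)$. Moreover, a subterm never costs more than the whole term. So the tables in the proof of Theorem 1(ii) may omit all entries above a threshold $O(\log N)$. For three quantifiers, $T_2$ then takes polylogarithmically many values and $T_1$ takes quasi-polynomially many. Hence $T_0$ has quasi-polynomial size. ∎

## 4 Building Ladders via CEGAR

This section proves Theorem 2. An *abstraction* is an automaton $H$ that is meant to recognize $L_{opt}$, and a *counterexample* is a term that $H$ misclassifies. We first show that every incorrect abstraction has a small counterexample. We then describe the refinement loop, and finally extract a ladder from its output.

Fix $P$, $k$ and the setting. For $j\ge2$, call a quantity *small in $j$* if it is at most $j^{O(1)}$ in the pathwidth setting, or at most $2^{j^{O(1)}}$ in the treewidth setting. Polynomials in small quantities are small. Terms of height polynomial in $j$ have small size.

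### 4.1 Counterexample search

The first lemma is a quantitative form of the usual proof of Parikh's theorem.

**Lemma 3.** *Consider an automaton with $j$ states whose transitions have weights from a fixed finite subset of $\mathbb Z^\ell$. For every accepted term, there is an accepted term of size small in $j$ whose weight has the same sign in each coordinate.*

*Proof.* Mark one node for each state used in the run, and put $h=j(j+1)+1$. If the term has height at least $h$, take a subterm of height exactly $h$. Some state occurs $j+2$ times on its longest branch. These occurrences delimit $j+1$ disjoint contexts, which we call *loops*. One loop contains no marked node. Removing it preserves acceptance and the set of states used.

Repeating this step leaves a term $t_0$ of height less than $h$ and a collection of loops of height at most $h$. Each loop returns to a state used in $t_0$. So it can be inserted into $t_0$ any number of times.

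Keep one loop for each weight that occurs. Requiring the original signs gives $\ell$ linear equations in the nonnegative multiplicities of the loops and at most $\ell$ slack variables. The system is solvable. Its coefficients are bounded by a small number $a$, and it has $v\le(2a+1)^\ell+\ell$ unknowns. Any such system has a nonnegative integer solution with entries at most $v(\ell a)^{2\ell+1}$ (Papadimitriou 1981). Since $\ell$ is fixed, this bound is small. ∎

**Lemma 4 (Counterexample search).** *Given an automaton $H$ with $j$ states, one can find a counterexample or confirm that $L(H)=L_{opt}$, in time small in $j$.*

*Proof.* Minimize $H$, and perform three checks in order.

*Check 1.* Using the product of $H$ and $\mathcal A$, look for a term in $L(H)\setminus L_{as}$. If one exists, then one of height $O(j)$ exists, and it is a counterexample.

*Check 2.* Look for $t\in L(H)$ and $t'\in L_{as}$ over the same input term such that either

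- (a) $\mathit{cost}(t')<\mathit{cost}(t)$, or
- (b) $\mathit{cost}(t')=\mathit{cost}(t)$ and $t'\notin L(H)$.

Such a pair is a single term over pairs of symbols. In each case, the conditions other than the one on costs are checked by an automaton with $O(j^2)$ states, whose run has weight $\mathit{cost}(t')-\mathit{cost}(t)$. By Lemma 3, if a pair exists then a small one exists. Dynamic programming over triples of state, size and weight finds it in small time.

In case (a), $t$ is a counterexample. In case (b), both terms are optimal or neither is, while $H$ accepts exactly one. A membership test identifies the counterexample.

*Check 3.* If nothing was found, then $L(H)\subseteq L_{opt}$, and over each input term $H$ accepts all optimal terms or none. It remains to look for $u\in\pi(L_{as})\setminus\pi(L(H))$. Any optimal term over such a $u$ is a counterexample. If there is no such $u$, then $H$ is correct.

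In general, an automaton for a projection needs exponentially many states. We show that here polynomially many suffice. Call a state of $H$ *live* if some context leads it to acceptance. Let $R(u)$ be the set of live states reached by terms over $u$. We claim that $|R(u)|\le|Q|$.

Let $s$ and $s'$ be terms over $u$ that reach live states of $H$ and the same state of $\mathcal A$. Choose $e$ with $e[s]\in L(H)$. Then $e[s]$ is optimal, and $e[s']$ is stable over the same input term. Their costs differ by $\mathit{cost}(s')-\mathit{cost}(s)$, so $\mathit{cost}(s)\le\mathit{cost}(s')$. By symmetry the two costs are equal. Since no pair of type (b) exists, it follows for every context $e$ that $e[s]\in L(H)$ iff $e[s']\in L(H)$. As $H$ is minimal, $s$ and $s'$ reach the same state of $H$. This proves the claim.

Every subterm of a term that reaches a live state also reaches a live state. So $R(u)$ is determined by the top symbol of $u$ and the sets $R$ of its arguments. These sets are therefore the states of an automaton for $\pi(L(H))$, and there are at most $(j+1)^{|Q|}$ of them. Its product with a fixed automaton for $\pi(L_{as})$ yields a suitable $u$ of height polynomial in $j$, if one exists. ∎

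### 4.2 Refining abstractions

We refine abstractions as in automata learning (Angluin 1987; Sakakibara 1990; Rivest and Schapire 1993). For a set $E$ of contexts, let
$$\mathit{row}(s)=\{e\in E\mid e[s]\in L_{opt}\}.$$
The loop maintains a list $S$ of terms with pairwise distinct rows. Initially $S$ is empty and $E$ contains only the hole. Each round proceeds as follows.

1. Suppose that a symbol applied to members of $S$ gives a term whose row is not that of any member. Leaves count as symbols without arguments. Append this term to $S$ and end the round.
2. Otherwise, build an abstraction $H$ with state set $S$. On a symbol $a$ and states $\vec s$, it moves to the member of $S$ with the same row as $a(\vec s)$. Its accepting states are $S\cap L_{opt}$. Apply Lemma 4, and stop if $H$ is correct.
3. Given a counterexample $t$, process its nodes bottom-up. At each node, replace the current subterm $a(\vec s)$ by the member $s\in S$ with the same row. Find a replacement that changes membership in $L_{opt}$, say from $e[a(\vec s)]$ to $e[s]$. Add $e$ to $E$ and append $a(\vec s)$ to $S$.

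**Lemma 5 (Refinement).** *If $L_{opt}$ is regular, then the loop stops with an automaton for it. Otherwise, for every $M$, it produces $M$ terms with pairwise distinct rows in time small in $M$.*

*Proof.* The replacements in step 3 transform $t$ into the state that $H$ reaches on $t$. That state belongs to $L_{opt}$ iff $H$ accepts $t$. Since $t$ is a counterexample, some replacement changes membership. The new context separates $a(\vec s)$ from $s$, and the old contexts separate it from all other members of $S$.

Thus every completed round adds one term, and rows remain distinct. If $L_{opt}$ is regular, then $|S|$ is bounded by the size of its minimal automaton, so the loop stops. Otherwise it never stops.

The $i$-th member of $S$ has height at most $i$. Each new context consists of part of a small counterexample, with members of $S$ substituted for some subterms. So all objects in the first $M$ rounds have size small in $M$. Their rows are computed by polynomial-time membership tests. ∎

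### 4.3 Extracting a ladder

An arbitrary matrix with many distinct rows need not contain a ladder, as the identity matrix shows. We use the additivity of costs to obtain one. We also need a Ramsey-type statement with polynomial bounds.

**Lemma 6.** *Let $x_i,y_i$ for $i\in[n^4]$ be elements of a linear order. One can find in polynomial time $n$ indices on which the truth value of $x_i\le y_j$ is the same for all $i<j$. The same holds with $i>j$ in place of $i<j$.*

*Proof.* By the Erdős–Szekeres theorem, pass to $n^2$ indices on which $x$ is monotone. For each $j$, the comparison has a value $\varepsilon$ on an initial segment of the indices $i$, and the opposite value afterwards. Here $\varepsilon$ depends only on the direction of monotonicity.

Cut the indices into $n$ consecutive blocks of length $n$. Suppose that in some block, every $j$ gives the opposite value when $i$ is the first index of that block. Then this block works. Otherwise, choose from each block a $j$ that gives $\varepsilon$ at the first index of the block, and hence at all earlier indices. The chosen indices work. For $i>j$, reverse the order of the indices. ∎

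*Proof of Theorem 2.* By Proposition 1, $L_{opt}$ is not regular. Lemma 5 provides $M$ terms with distinct rows, where $M$ will be polynomial in $m$.

For a term $s$, let $\alpha_s(q)$ be the least cost of a term over $\pi(s)$ that reaches the state $q$ of $\mathcal A$. For a context $e$, let $\beta_e(q)$ be the least weight of a context over $\pi(e)$ that leads $q$ to acceptance. Either value is $\infty$ if there is no such object. The optimum on the input part of $e[s]$ is $\min_q(\alpha_s(q)+\beta_e(q))$.

*Step 1: a triangular system.* Discard the term with the empty row, if there is one. Keep a constant fraction of the other terms, so that all of them reach the same state $q_0$ and have the same set $U=\{q\mid\alpha_s(q)<\infty\}$. Keep the contexts that occur in their rows.

Each kept term and context is part of an optimal term. So $s$ has cost $\alpha_s(q_0)$, and $e$ leads $q_0$ to acceptance with weight $\beta_e(q_0)$. Put $a_s(q)=\alpha_s(q)-\alpha_s(q_0)$ and $b_e(q)=\beta_e(q)-\beta_e(q_0)$. Then
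$$e\in\mathit{row}(s)\iff a_s(q)+b_e(q)\ge0\text{ for all }q\in U.\tag{3}$$

For $q\in U$ let $\mu_s(q)=\min\{b_e(q)\mid e\in\mathit{row}(s)\}$. By (3), $\mathit{row}(s)$ consists exactly of the kept contexts with $b_e(q)\ge\mu_s(q)$ for all $q\in U$. Hence the vectors $\mu_s$ are pairwise distinct, and some coordinate $q$ takes $\Omega(M^{1/|Q|})$ values.

Choose terms $s_1,s_2,\dots$ on which this coordinate strictly decreases. For each $i$, choose $e_i\in\mathit{row}(s_i)$ with $b_{e_i}(q)=\mu_{s_i}(q)$. Then $e_j\notin\mathit{row}(s_i)$ for $i<j$. Passing to a constant fraction of the indices, assume that $V=\{p\in U\mid b_{e_i}(p)<\infty\}$ does not depend on $i$. For $p\in V$ write $f_p(i,j)=a_{s_i}(p)+b_{e_j}(p)$. We have
$$f_{q_0}(i,j)=0,\qquad f_p(i,i)\ge0,\qquad\min_{p\in V}f_p(i,j)<0\ \text{ for }i<j.\tag{4}$$

*Step 2: a state that is best on one side only.* The comparison $f_p(i,j)\le f_{p'}(i,j)$ is equivalent to
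$$a_{s_i}(p)-a_{s_i}(p')\le b_{e_j}(p')-b_{e_j}(p).$$
Apply both parts of Lemma 6 to each pair $p,p'\in V$. On the remaining indices, the set of states $p$ minimizing $f_p(i,j)$ is one set $W_<$ for all $i<j$, and one set $W_>$ for all $i>j$.

Take $p\in W_<$ and $i<j$. By (4), $f_p(i,j)<0$. Since $f_p$ is a sum of a function of its first argument and a function of its second,
$$f_p(j,i)=f_p(i,i)+f_p(j,j)-f_p(i,j)>0=f_{q_0}(j,i).$$
Thus $p\notin W_>$.

*Step 3: the ladder.* Renumber the remaining indices consecutively. Let $s_i'$ be a cheapest term over $\pi(s_i)$ that reaches $p$. Let $e_j'$ be a cheapest context over $\pi(e_j)$ that leads $p$ to acceptance. Then $e_j'[s_i']$ is always stable. It is optimal for $i<j$ and not optimal for $i>j$. Hence
$$A_i=\mathit{val}(s'_{2i}),\qquad B_j=B_{e'_{2j-1}}$$
form a ladder, where $B_e$ is as in Lemma 1(a).

Lemma 6 was applied at most $2|Q|^2$ times. So the ladder has length $\Omega(M^\delta)$, where $\delta>0$ depends only on $|Q|$, and some $M=m^{O(1)}$ suffices. The three steps take time polynomial in the size of the output of Lemma 5. ∎

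This section used only that stability is MSO-definable, that solutions are guarded by the input, and that costs are additive. Theorem 2 therefore also holds for any MSO-definable optimization problem over sets of vertices or edges with fixed weights.

## 5 Classifying Soft Constraint Languages

For a standard family of modules, tameness can be read off from a finite condition. Let $V$ be a finite domain, and let $\Gamma$ be a finite set of functions $\varphi:V^r\to\mathbb Z\cup\{\infty\}$ with $r\ge1$.

The module $P_\Gamma$ reads atoms $\varphi(c,x_1,\dots,x_r)$, each describing a constraint named $c$ on the variables $x_1,\dots,x_r$. It guesses one value per variable with unary predicates. It rejects infinite function values by hard constraints, and charges each constraint its finite value by a weak constraint. This module is connected.

**Theorem 5 (Soft constraints).** *Suppose that some operation $f:V^2\to V$, applied coordinatewise, satisfies*
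$$\varphi(f(\vec a,\vec b))\le\min(\varphi(\vec a),\varphi(\vec b))$$
*for all $\varphi\in\Gamma$ and all tuples $\vec a,\vec b$ on which $\varphi$ is finite. Then $P_\Gamma$ is tame for treewidth. If there is no such operation, then $P_\Gamma$ is wild for pathwidth.*

*Proof.* Call an assignment of finite cost a *solution*. If $f$ exists, then any two solutions combine into one that is at least as good as both on every constraint. So every solvable instance has a solution that minimizes all constraints simultaneously. Hence a solution is optimal iff no solution improves on it in any single constraint. This is MSO-definable, and Proposition 1 gives tameness.

Otherwise, consider the instance $I$ on the variables $V^2$ with a constraint $\varphi((a_1,b_1),\dots,(a_r,b_r))$ for all $\varphi$, $\vec a$ and $\vec b$ as in the statement. Both projections are solutions. No solution minimizes all constraints simultaneously, since it would be an operation $f$ as above. Take a minimal set of constraints without a common minimizing solution, and split it as $\{c\}\cup S$.

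Use the variables of $I$ as ports, with one further port to introduce constraint names. Let $A_i$ consist of $I$ and $i$ further copies of $c$. Let $B_j$ consist of $j$ copies of each constraint in $S$. These are pieces in the pathwidth setting.

For a solution $s$, let $x(s)$ be the excess of $c$ over its minimum, and let $y(s)$ be the total excess of the constraints in $S$. Each of $x$ and $y$ vanishes on some solution, but they never vanish together. Up to terms linear in $i$ and in $j$, the optimum on $A_i\oplus B_j$ is
$$g(i,j)=\min_s\bigl(\mathit{cost}_I(s)+i\,x(s)+j\,y(s)\bigr).$$
This is bounded when either argument is fixed, while $g(j,j)\to\infty$. Observation 1 applies. ∎

The condition can be decided by trying all operations $f$. If it holds, then all clients take linear time on bounded treewidth. If it fails, then Theorem 4 and the pathwidth case of Theorem 3 apply.

## 6 Related Work

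ASP$^w$(Q) was introduced by Mazzotta et al. (2024), and Cuteri et al. (2026) settled the complexity of its two-quantifier fragment. These works classify programs by their quantifiers and by the position of the weak constraints. Our classification concerns the individual optimization criterion. Their CEGAR loop solves one instance, whereas ours analyzes a module on all instances of a given width. Tractability of ASP on bounded treewidth goes back to Gottlob et al. (2010), and Pichler et al. (2014) showed that weight constraints can destroy it.

The closest work is that of Gima (2026). He proves fixed-parameter tractability for optimality predicates without external variables. He also exhibits formulas with one external set variable that are hard for each level of the PH on trees of depth four. Dreier et al. (2023) study MSO with explicit weight comparisons, and give both hardness results and algorithms that tabulate weights, as Theorem 1(ii) does. In both papers, hardness is shown for formulas designed for the reduction. Theorem 3 applies to every wild module. Its number of quantifiers does not depend on the module, although its width bound does.

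The exchange law is a two-sided version of *finite integer index*, which underlies reduction algorithms and meta-kernelization (Bodlaender and van Antwerpen-de Fluiter 2001; Bodlaender et al. 2016). In that notion only one side of the separator is colored. On words, a related bounded-gap condition characterizes the min-plus automata that have an unambiguous equivalent (Almagor et al. 2026).

Several ingredients have earlier sources. Theorem 1 uses standard automata techniques, and Section 4.2 is the classical learning algorithm. Zetzsche et al. (2017) use Myhill–Nerode classes as stored values to prove undecidability, and Bès (2013) shows that every undefinable cardinality relation yields arithmetic in MSO. Addressing the bits of a long name by shorter names follows Frick and Grohe (2004). Unavoidable patterns in matrices with many distinct rows were studied by Ding et al. (1996), with polynomial bounds for bounded VC-dimension by Hons (2025). For an arbitrary non-regular word language, many distinguishable words are guaranteed only at infinitely many lengths (Karp 1967). Lemma 4 is what allows our reductions to work at all lengths and in polynomial time.

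## 7 Conclusion

For guarded programs with fixed weights, one property of an optimizing subprogram decides the effect of quantifying over its optimal answer sets on bounded width. Under the exchange law, all clients take linear time. Without it, optimality can be made to compare numbers, and clients are complete for every level of the PH. For connected modules and pathwidth, the same property decides fixed-parameter tractability with two quantifiers, unless FPT = W[1].

We have given a decision procedure for tameness only for soft constraint languages, and other syntactic classes remain to be classified. We also leave open the two-quantifier case for disconnected modules, and for modules that are wild for treewidth but tame for pathwidth.
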